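# Sharp Sample Complexity of Robust Reinforcement Learning with KL Uncertainty Sets: Cubic Growth in the Number of States and the Exact Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy learning from a generative model in discounted robust Markov decision processes with Kullback–Leibler (KL) uncertainty sets of radius $\delta$. There are $S$ states and $A$ actions, the effective horizon is $H$, and every nonzero nominal transition probability is at least $p$. The best available upper and lower bounds, due to Wang, Deng, Bastian and Zou, differ by polynomial factors. We prove explicit bounds that agree up to universal constants in $H$, $\delta$, $p$ and the accuracy $\epsilon$, for all radii outside two transition windows. The optimal total sample size is not linear in $S$. For $\delta=1$, small $p$ and $S\le\sqrt{H/\log(1/p)}$, it has order $S^3A\log A\cdot H^2/(p\log^2(1/p)\epsilon^2)$. For fixed $S$, $p$ and $\delta$ with $p<e^{-\delta}<1-p$, we also find the exact constant: as $H$ and $A$ grow, the optimal number of samples per state–action pair is $(2+o(1))(e^\delta-1)H^4\log A/(\epsilon^2\log^2H)$. Empirical robust value iteration attains all of our upper bounds.

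## 1 Introduction

A policy trained in a simulator is often used in an environment with different dynamics. Distributionally robust reinforcement learning (RL) guards against this by maximizing the worst value over a set of transition kernels [11, 12]. A common choice is a KL ball of radius $\delta$ around each row of the simulator's kernel. We ask how many simulator samples are needed to learn an $\epsilon$-optimal robust policy.

Write $H=1/(1-\gamma)$ for the effective horizon, and let $p$ be a lower bound on the nonzero nominal transition probabilities. Wang, Deng, Bastian and Zou [1] proved the strongest bounds known to us (Table 1). These bounds leave polynomial gaps, and their total sample sizes are linear in $S$ up to logarithms. Our contributions are as follows.

- **Upper bound.** We bound the error of robust value iteration by two explicit quantities $\Gamma_1$ and $\Gamma_2$, with no hidden logarithms (Theorem 3.1). Up to constants, the bound is never worse than that of [1]. It is polynomially better for small radii, and for small $p$ when $S\ll\sqrt H$.
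- **Lower bound and state dependence.** Both quantities are necessary (Theorem 3.2). The cost of rare transitions grows as $S^2$ per state–action pair until it saturates, so the total cost can be cubic in $S$. In that range the bounds match up to a universal constant at fixed confidence, for every $A\ge2$.
- **Exact constant.** For long horizons and many actions, we determine the sample complexity up to a factor $1+o(1)$ (Theorem 3.4).

| Reference | Upper bound | Lower bound |
|---|---|---|
| [2] | $\widetilde O(H^4/p)$ | – |
| [1], $\delta\le1$ | $\widetilde O(H^3\min\{e^{2\delta/p},1+\sqrt\delta/p\}+\sqrt\delta H^4)$ | $\widetilde\Omega(\delta H^4+\delta^2H^2/p)$ for $\delta\ge1/H$ |
| [1], $1\le\delta<\log(1/p)$ | $\widetilde O(H^3/p+e^\delta H^4)$ | $\widetilde\Omega(H^2/p+e^\delta H^4)$ |
| This paper | $O((\Gamma_1^2+\Gamma_2^2)L)$ | $\Omega(\Gamma_1^2L+\Gamma_2^2\log A)$ |
| This paper, $K=S$ | $O(\Gamma_1^2L+\Gamma_2^2\log(A/\eta))$ | $\Omega(\Gamma_1^2L+\Gamma_2^2\log A)$ |

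*Table 1. Samples per state–action pair, multiplied by $\epsilon^2$, for small $\epsilon$. The failure probability is $\eta$, and $L=\log(SA/\eta)$. Section 3 defines $\Gamma_1,\Gamma_2,K$ and gives the ranges of validity.*

### 1.1 Related Work

**Standard RL.** The rate $\widetilde\Theta(SAH^3/\epsilon^2)$ was established in [5, 6, 7]. We use the absorbing-state construction of [6]. Zurek and Chen [8] recently obtained the sharp logarithmic factor $\log(SA/\eta)$. Our threshold argument in Appendix B.4 serves the same purpose, and we do not claim that step as new.

**Robust RL with KL-defined Uncertainty Set.** Earlier bounds appear in [2, 3, 4], and the closest work is [1]. From [1] we take the idea of controlling the dual estimation error through moments of the worst-case distribution. Our first hard instance is also theirs, with different parameters.

**Other Uncertainty Sets.** Total variation and $\chi^2$ balls are treated in [9]. Iterated CVaR and worst-path RL are treated in [10].

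**Techniques.** For a Markov chain, entrywise relative errors are amplified by at most $O(S)$ in the stationary distribution [13]. Lemma B.3 plays this role for robust values. Its quadratic term corresponds to the total-variance argument of [5], and its piecewise linear terms to the discrete Tanaka formula. The chaining and hypothesis-testing arguments are standard; see [14] for the latter.

## 2 Problem Formulation and Preliminaries

The MDP has $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and an unknown nominal kernel $P^0$. A distribution has *floor $p$* if each of its nonzero entries is at least $p$. We assume that every row $P^0_{s,a}$ has floor $p$; in the notation of [1], this is $p_\wedge\ge p$.

Write $Pf=\sum_xP(x)f(x)$, and define
$$\mathcal U(P)=\{Q:\mathrm{KL}(Q\|P)\le\delta\},\qquad \rho_P(V)=\min_{Q\in\mathcal U(P)}QV,\qquad R_P(W)=\max_{Q\in\mathcal U(P)}QW.$$
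Policies are stationary and may be randomized. The robust value $V^\pi$ is the smallest discounted value of $\pi$ over kernels with rows in $\mathcal U(P^0_{s,a})$. The optimal robust value is the unique solution of
$$V^*(s)=\max_a\{r(s,a)+\gamma\rho_{P^0_{s,a}}(V^*)\},$$
and a deterministic policy $\pi^*$ attains it [11, 12]. All values lie in $[0,H]$.

### 2.1 Strong Duality

**Lemma 2.1** ([11, 12]). *For every distribution $P$ and function $W$,*
$$R_P(W)=\inf_{t>0}t^{-1}\big(\delta+\log Pe^{tW}\big).$$
*If $t>0$ and $Q\propto Pe^{tW}$ satisfies $\mathrm{KL}(Q\|P)=\delta$, then $Q$ and $t$ are optimal. Such a $t$ exists if $\delta>0$ and the maximizers of $W$ on the support of $P$ have mass less than $e^{-\delta}$.*

### 2.2 Generative Model and Empirical Transition Kernel

As in [1], the learner receives $N$ independent samples from each row, independently across rows. The empirical kernel is $\widehat P^0$. Let $N^*$ be the least $N$ for which some learner achieves $\|V^*-V^{\widehat\pi}\|_\infty\le\epsilon$ with probability at least $1-\eta$ on every instance with floor $p$. The total sample complexity is $SAN^*$.

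**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We set $L=\log(SA/\eta)$ and $\omega(x)=e^x-1-x$. Binary KL divergence is written $\mathrm{kl}$.

## 3 Main Results

We analyze empirical robust value iteration. Start from $V_0=0$ and iterate
$$V_{i+1}(s)=\max_a\{r(s,a)+\gamma\rho_{\widehat P^0_{s,a}}(V_i)\}.$$
The output $\widehat\pi$ is a deterministic policy that is greedy for $V_T$.

The bounds use the parameters
$$d=e^\delta-1,\qquad p_\delta=e^{-\delta}(1-e^{-\delta}),\qquad \Lambda=\log(1+\sqrt{dH}),$$
$$\zeta=\max\{1,\log(p_\delta/p)\},\qquad y=\frac{\delta}{\delta+\zeta}.$$
Define
$$(\Gamma_1,K)=\begin{cases}\big(0,\ \min\{S,\sqrt{pH}\}\big),&\delta\le p/2,\\[2pt] \big(H^2\sqrt d/\Lambda,\ \min\{S,\sqrt{yH},\,y(1-y)H\}\big),&\delta>p/2,\end{cases}\qquad \Gamma_2=\frac{HK}{\zeta\sqrt p}.$$
For $\delta>p/2$, the term $\Gamma_1$ arises when the adversary nearly removes a good transition. The term $\Gamma_2$ arises when it inflates rare bad transitions at about $K$ different levels of the value function.

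### 3.1 Sample Complexity Upper Bound

**Theorem 3.1.** *Let $0\le\delta<\log(2/p)$ and $\eta\le1/2$. Set $L'=\log(A/\eta)$ if $K=S$, and $L'=L$ otherwise. If $N\ge CL/p$, then with probability at least $1-\eta$,*
$$\|V^*-V^{\widehat\pi}\|_\infty\le C\sqrt{\frac{\Gamma_1^2L+\Gamma_2^2L'}{N}}+C\gamma^TH^2 .$$

The proofs in [1] also require $N\ge CL/p$. To compare the rates, note that
$$\Gamma_1^2+\Gamma_2^2\le C\begin{cases}H^3+\dfrac{\delta H^4}{\log^2(2+\delta H)}+\dfrac{H^2}{p\zeta^2}\min\{S^2,\delta H,\delta^2H^2\},&\delta\le1,\\[10pt] \dfrac{e^\delta H^4}{(\delta+\log H)^2}+\dfrac{H^2}{p\zeta^2}\min\{S^2,H\},&\delta\ge1.\end{cases}$$
Each line is at most a constant times the corresponding bound of [1] in Table 1.

### 3.2 Sample Complexity Lower Bounds

Put $\Psi=\Gamma_1^2L+\Gamma_2^2\log A$.

**Theorem 3.2.** *Let $S\ge5$, $\gamma\ge1/2$ and $p,\eta\le1/8$. Suppose that $\delta\le p/2$ or $p_\delta\ge5p$. For every $N\ge L/p$ and every learner, there is an instance with floor $p$ on which*
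$$\|V^*-V^{\widehat\pi}\|_\infty\ge c\min\{H,\sqrt{\Psi/N}\}$$
*with probability greater than $\eta$.*

The condition $p_\delta\ge5p$ holds whenever $15p\le\delta\le\log(1/(10p))$.

In the lower bound $\widetilde\Omega(\delta H^4)$ of [1], the floor is determined by the construction. That bound does not extend to every prescribed floor, since Theorem 3.1 gives a rate of at most $H^3$ when $\delta\le p/2$.

### 3.3 Worst-Path RL

Suppose $\delta\ge\log(2/p)$. Once $\widehat P^0\ge\frac34P^0$, the true and empirical balls both consist of all distributions on the common support. Hence $O(L/p)$ samples per pair suffice at every accuracy. This regime and its rate $\widetilde\Theta(1/p)$ are known [1, 10].

### 3.4 Tightness of Upper and Lower Bounds

**Corollary 3.3.** *Under the parameter conditions of Theorem 3.2, let $\epsilon\le c\min\{H,\sqrt{p\Psi/L}\}$. Then*
$$c\,\Psi/\epsilon^2\le N^*\le C(\Gamma_1^2L+\Gamma_2^2L')/\epsilon^2 .$$
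*In particular, $N^*=\Theta(\Psi/\epsilon^2)$ with universal constants in each of these situations: (a) $K=S$ and $\eta=1/8$; (b) $\Gamma_2\le\Gamma_1$; (c) $A\ge S/\eta$.*

*Proof.* The restriction on $\epsilon$ makes $\Psi/\epsilon^2$ at least a large multiple of $L/p$. Apply the two theorems, noting that a learner may discard samples. ∎

**Case 1: small radius.** Let $\delta\le p/2$, $p\le1/8$, $5\le S\le\sqrt{pH}$ and $\eta=1/8$. For every $\epsilon\le cH$, the total sample complexity is
$$\Theta\Big(\frac{S^3A\log A\cdot H^2}{p\,\epsilon^2}\Big).$$
This includes standard MDPs with floor $p$.

**Case 2: constant radius and rare transitions.** Let $\delta=1$, $\gamma\ge1/2$, $p\le H^{-2}$, $5\le S\le\sqrt{H/\log(1/p)}$ and $\eta=1/8$. Then $K=S$, and the second term of $\Psi$ dominates up to a constant. For $\epsilon\le cH/\log(1/p)$, the total sample complexity is
$$\Theta\Big(\frac{S^3A\log A\cdot H^2}{p\log^2(1/p)\,\epsilon^2}\Big).$$
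Ignoring logarithms, this lowers the upper bound of [1] by $H/S^2$ and raises its lower bound by $S^2$.

**Case 3: fixed floor and long horizon.** Here the constant can be identified.

**Theorem 3.4.** *Fix $S\ge2$, $\eta\in(0,1)$, and $p,\delta$ with $p<e^{-\delta}<1-p$. If $H\to\infty$, $A\to\infty$ and $\epsilon/H\to0$, at any relative speeds, then*
$$N^*=(2+o(1))\,\frac{(e^\delta-1)H^4\log A}{\epsilon^2\log^2H}.$$
*Robust value iteration with $\gamma^TH^2=o(\epsilon)$ attains this sample size.*

## 4 Conclusion

The cost of KL-robust policy learning has two parts. Nearly removed transitions contribute $\Gamma_1$, whose leading constant we identified for long horizons. Inflated rare transitions contribute $\Gamma_2$. Their errors add up across levels of the value function, which produces the cubic dependence on $S$.

## A Limitation

Theorem 3.1 holds in the windows $p/2<\delta<15p$ and $\log(1/(10p))<\delta<\log(2/p)$, but we do not prove it tight throughout them. Outside situations (a)–(c) of Corollary 3.3, a ratio of at most $O(L/\log A)$ remains between the bounds. This ratio does not depend on $H,\delta,p$ or $\epsilon$. We do not treat $N<L/p$ or adaptive sampling.

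## B Proof of Theorem 3.1: Upper Bound Analysis

In B.1 and B.2, $P$ is one row with floor $p$, and $\widehat P$ is its empirical version. Functions are restricted to the support of $P$, and $\|f\|^2=Pf^2$. We fix an integer $j$ with $1\le j\le Np$ and put $\tau=\sqrt{j/N}$.

### B.1 Concentration results

We have $\|f\|_\infty\le\|f\|/\sqrt p$ and $\tau\le\sqrt p$. Bernstein's inequality therefore gives, for fixed $f$ and $k\ge1$,
$$\Pr\big(|(\widehat P-P)f|>3k\tau\|f\|\big)\le2e^{-kj}.\tag{1}$$

**Lemma B.1.** *Let $b>0$, and let $\mathcal F$ be a fixed family of nonnegative functions that is totally ordered pointwise. With probability at least $1-e^{-j}$,*
$$|(\widehat P-P)f|\le C\tau\,(b+\|f\|^2/b)\qquad\text{for all }f\in\mathcal F.$$

*Proof.* For $m\ge0$, let $\mathcal F_m=\{f\in\mathcal F:\|f\|\le2^mb\}$. Comparable nonnegative functions satisfy $\|f-f'\|^2\le\big|\|f\|^2-\|f'\|^2\big|$. Thus $\mathcal F_m$ has a $2^{m-i}b$-net of at most $4^i$ points. For $i=0$, use $\{0\}$.

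For $i\ge1$, link each point of net $i$ to a nearest point of net $i-1$, and apply (1) to their difference with $k=4i+m$. The total failure probability is at most
$$\sum_{m\ge0}\sum_{i\ge1}2\cdot4^ie^{-(4i+m)j}\le e^{-j}.$$
Summing along the links bounds the deviation on $\mathcal F_m$ by $C(m+1)2^m\tau b\le C4^m\tau b$. The least $m$ with $f\in\mathcal F_m$ satisfies $4^m\le1+4\|f\|^2/b^2$. ∎

### B.2 A one-step comparison

Let $B$ be a sufficiently large universal constant. Within this subsection, $c$ and $C$ do not depend on $B$. Define $g_j(x)=\kappa_j(1+x^2/H)+\kappa_j'|x|$, where
$$(\kappa_j,\kappa'_j)=\begin{cases}B\tau\,\big((\Gamma_1+\Gamma_2)/H,\ 0\big),&K<S,\\ B\tau\,\big(\Gamma_1/H,\ 1/(\zeta\sqrt p)\big),&K=S.\end{cases}$$

**Lemma B.2.** *Assume $B\tau\le\sqrt p$ and $\kappa_j\le1$. Fix $W$ with $|W|\le H$. With probability at least $1-4e^{-j}$, the following implication holds for both orderings $(P_1,P_2)$ of $(P,\widehat P)$:*
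$$\tfrac34P\le\widehat P\le\tfrac43P\ \text{ and }\ R_{P_1}(W)\le0\quad\Longrightarrow\quad R_{P_2}\big(W-g_j(W)\big)\le0 .$$

*Proof.* We drop the index $j$ and assume the left side of the implication.

**Small radius: $\delta\le p/2$.** If $Q\in\mathcal U(P_i)$ and $h=Q/P_i$, then $h\log h-h+1\le\delta/(3p/4)\le2/3$ pointwise. Hence $c\le h\le C$.

Let $X=W-PW$. The claim is immediate if $X=0$, so assume otherwise. Apply (1) to $X^k$ with parameter $2k$. With probability at least $1-e^{-j}$,
$$|(\widehat P-P)X^k|\le6k\tau\|X\|\,\|X\|_\infty^{k-1}\qquad\text{for all }k\ge1.$$
If $\delta>0$, Lemma 2.1 provides an optimal $t$ for $P_1$, because $1-3p/4<e^{-\delta}$. The bounds on $h$ give $t\|X\|_\infty\le C$. Expanding the exponential,
$$R_{P_2}(W)-R_{P_1}(W)\le\frac1t\log\frac{P_2e^{tX}}{P_1e^{tX}}\le\frac Ct\big|(\widehat P-P)e^{tX}\big|\le C\tau\|X\|.$$
For $\delta=0$, the same bound follows from the case $k=1$.

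Every $Q\in\mathcal U(P_2)$ satisfies $Q\ge cP$. Also $\|X\|\le\|W\|\le P|W|/\sqrt p$. Therefore
$$QW\le C\tau\min\big\{\sqrt H\,Q(1+W^2/H),\ Q|W|/\sqrt p\big\}\le Qg(W).$$

**Larger radius: $p/2<\delta<\log(2/p)$.** Here $p_\delta\ge p/6$, so $p_\delta\ge cpe^\zeta$. We may assume $\max W>0$.

The function $F(t)=P_1e^{tW}$ is strictly convex, equals $1$ at zero, and tends to infinity. Lemma 2.1 gives $\min_{t>0}F\le e^{-\delta}$. Let $t>0$ be the first point at which
$$F'(t)=0\qquad\text{or}\qquad F(t)=e^{-\delta}-p_\delta/2.$$
Write $\mathbb E$ for expectation under $P_1$. Put $Z=tW$, $\ell=tH$ and $\varphi(z)=1-e^z+ze^z\ge0$. Then
$$\tfrac12e^{-\delta}\le\mathbb Ee^Z\le e^{-\delta},\qquad \mathbb E[Ze^Z]\le0,\qquad \mathbb E\varphi(Z)\le\tfrac32(1-e^{-\delta}).\tag{2}$$
Since $|Z|\le\ell$, we also have $\ell\ge\delta$. Define
$$D=|(\widehat P-P)e^Z|,\qquad J=\mathbb E\big[e^Z\min\{1,tg(W)\}\big],$$
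and note that $tg(W)=\kappa(\ell/H+Z^2/\ell)+\kappa'|Z|$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$,
$$P_2e^{t(W-g(W))}\le F(t)+D-\tfrac38J.\tag{3}$$
By Lemma 2.1, it suffices to bound (3) by $e^{-\delta}$. We compare $D$ and $J$ through
$$m_i=\mathbb E\big[e^Z\min\{1,Z/\zeta\}^i;\ Z\ge1\big],\qquad i=1,2.$$

**Step 1: $D\le C\tau(\sqrt{p_\delta}+m_2/\sqrt p)$.** Let $M=e^{1+\zeta/4}$, and split $e^Z=f_1+f_2+f_3$ with
$$f_1=\min\{e^Z,1\},\qquad f_2=(\min\{e^Z,M\}-1)_+,\qquad f_3=(e^Z-M)_+.$$
As $t$ ranges over $(0,\infty)$, each of $f_1$, $1-f_1$ and $f_2$ forms a totally ordered family. Apply Lemma B.1 to these three families with $b=\sqrt{p_\delta}$. Apply it also to the indicators $\mathbf 1\{W\ge w\}$ with $b=\sqrt p$. The total failure probability is at most $4e^{-j}$.

For $z\le1$ we have $(e^z-1)^2\le C\varphi(z)$ and $e^{2z}\le e\cdot e^z$. Together with (2) and $\min\{e^{-\delta},1-e^{-\delta}\}\le2p_\delta$, this gives
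$$\min\{\mathbb Ef_1^2,\ \mathbb E(1-f_1)^2\}\le Cp_\delta,\qquad \mathbb Ef_2^2\le Cp_\delta+M\zeta^2m_2.$$
Moreover, $M\zeta^2/\sqrt{p_\delta}\le C\zeta^2e^{-\zeta/4}/\sqrt p\le C/\sqrt p$. Since $P\le\frac43P_1$, the deviations of $f_1$ and $f_2$ obey the claimed bound.

Each nonempty set $\{W\ge w\}$ has mass at least $p$, so its relative deviation is at most $C\tau/\sqrt p$. The function $f_3$ is a nonnegative combination of the indicators of these sets, and $\mathbb Ef_3\le16m_2$. This completes Step 1.

**Step 2: $J\ge c\theta m_2$, where $\theta=B\tau/\sqrt p\le1$.** We first show that
$$m_2\le m_1\le Cye^{-\delta}.\tag{4}$$
If $\zeta\le\delta$, then $y\ge1/2$ and (2) suffices. Otherwise $y\ge\delta/(2\zeta)$, and we need $\mathbb E[Ze^Z;Z\ge1]\le C\delta e^{-\delta}$. For $\delta\le1$, use $ze^z\le e\,\varphi(z)$ on $z\ge1$. For $\delta>1$, split at $Z=-\delta$ to get
$$\mathbb E[Z_+e^Z]\le\mathbb E[Z_-e^Z]\le\delta\,\mathbb Ee^Z+\delta e^{-\delta}.$$
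This proves (4). There are now three cases.

- If $K=S$, then $tg(W)\ge\theta|Z|/\zeta$, so $J\ge\theta m_2$.
- If $K=\sqrt{yH}<S$, put $x=\ell/(\zeta K)$. Since $\kappa\ge\theta K/\zeta$, we have $tg(W)\ge\theta\big(yx+(Z/\zeta)^2/x\big)$. For $x\le1$ this gives $J\ge\theta m_2$. For $x>1$ it gives $J\ge\theta ye^{-\delta}/2$, and (4) applies.
- If $K=y(1-y)H<S$, then $\ell\ge\delta$ gives $tg(W)\ge\theta y\ell/(\delta+\zeta)\ge\frac12\theta y\min\{1,\ell/\zeta\}$. Combine this with $m_2\le\min\{1,\ell/\zeta\}m_1$ and (4).

**Step 3: if $F'(t)=0$, then $J\ge cB\tau\sqrt{p_\delta}$.** Put $\beta=B\tau\sqrt d/3$. Then $\beta\le\sqrt{6p_\delta d}/3\le1$ and $\kappa\ge\beta H/\Lambda$. Since $e^{-\delta}\sqrt d=\sqrt{p_\delta}$, it is enough to show $J\ge\beta e^{-\delta}/2$.

If $\ell\ge\Lambda$, this follows from $tg(W)\ge\beta$. Suppose $\ell<\Lambda$. We have $\varphi(z)=e^z\omega(-z)$, and $\omega(-z)\le(z/\ell)^2\omega(\ell)$ for $|z|\le\ell$. Stationarity gives
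$$de^{-\delta}\le1-\mathbb Ee^Z=\mathbb E\varphi(Z)\le\omega(\ell)\,\mathbb E[e^Z(Z/\ell)^2].$$
Also $\min\{1,tg(W)\}\ge(Z/\ell)^2\min\{1,\kappa\ell\}$. The ratio $\min\{1,\kappa\ell\}/\omega(\ell)$ decreases in $\ell$, and $\kappa\le1$. Hence
$$J\ge\frac{de^{-\delta}\min\{1,\kappa\Lambda\}}{\omega(\Lambda)}\ge\frac{de^{-\delta}\kappa\Lambda}{\max\{1,\Lambda\}\,\omega(\Lambda)}\ge\beta e^{-\delta}.$$
The last step uses $\max\{1,\Lambda\}\omega(\Lambda)\le(e^\Lambda-1)^2=dH$.

**Conclusion.** Take $B$ large. If $F'(t)=0$, Steps 1–3 give $D\le\frac38J$. Otherwise $F(t)=e^{-\delta}-p_\delta/2$. In that case Steps 1–2 and $\tau\le\sqrt{6p_\delta}/B$ give $D\le p_\delta/2+\frac38J$. Either way, (3) is at most $e^{-\delta}$. ∎

### B.3 Propagation of the one-step error

**Lemma B.3.** *Consider a deterministic policy with rewards $r_s$, nominal rows $P_s$ and robust value $V^\pi$. Let $V\in[0,H]^S$, $c_s\in[0,H]$ and $W_s=c_s-V$. Let $\xi,\lambda_0,\lambda,\lambda'_s\ge0$ satisfy $\Sigma:=2\lambda+2\sum_s\lambda'_s<1$. Suppose that, for every $s$,*
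$$V(s)\le r_s+\gamma c_s+\xi,\qquad R_{P_s}\big(W_s-\lambda W_s^2/H-\lambda'_s|W_s|\big)\le\lambda_0.$$
*Then $V\le V^\pi+H(\lambda_0+\xi+2\Sigma)/(1-\Sigma)$.*

*Proof.* On $[0,H]$, define
$$\Phi(x)=\lambda x^2/H+2\sum_s\lambda'_s(x-c_s)_+.$$
This function is convex, nondecreasing and $\Sigma$-Lipschitz, with $0\le\Phi\le\Sigma H$. For each $s$ there is $b_s\in[0,\Sigma]$ such that
$$\Phi(x)\ge\Phi(c_s)+b_s(x-c_s)+\lambda(x-c_s)^2/H+\lambda'_s|x-c_s|.$$
We claim that every $Q\in\mathcal U(P_s)$ satisfies
$$(1-\Sigma)(c_s-QV)\le Q\Phi(V)-\Phi(c_s)+\lambda_0.\tag{5}$$
If $c_s\ge QV$, this follows from the preceding display and the hypothesis. If $c_s<QV$, the right side is nonnegative by Jensen's inequality.

Since $V(s)\le c_s+1+\xi$, we also have
$$\Phi(V(s))\le\Phi(c_s)+\Sigma(1+\xi)\le\gamma\Phi(c_s)+\Sigma(2+\xi).$$
Set $U=(1-\Sigma)V+\Phi(V)$. Combining the last bound with (5) gives
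$$U(s)\le(1-\Sigma)r_s+\gamma QU+\lambda_0+\xi+2\Sigma .$$
Iterate this inequality along a worst-case kernel for the policy, and use $U\ge(1-\Sigma)V$. ∎

### B.4 Sample-complexity analysis

Let $\widehat V$ be the optimal empirical robust value, and put $\xi=\gamma^TH>0$. Since $0\le\widehat V-V_T\le\xi$, greediness gives
$$\widehat V(s)\le r(s,\widehat\pi(s))+\gamma\rho_{\widehat P^0_{s,\widehat\pi(s)}}(\widehat V)+\xi.\tag{6}$$
Let $j_0=\lceil\log(24SA/\eta)\rceil$. The assumption on $N$ ensures $B\sqrt{j_0/N}\le\sqrt p$. By Chernoff's inequality, it also ensures $\frac34P^0\le\widehat P^0\le\frac43P^0$ with probability at least $1-\eta/3$. We may assume $\kappa_{j_0}\le1$, since otherwise the trivial error bound $H$ suffices.

**Removing the dependence on the samples.** Fix $(s,a)$ and $j\le j_0$. For $u\in[0,H]$, modify the empirical MDP so that $s$ is absorbing with reward $u/H$. Its optimal robust value $V^{(u)}$ does not depend on the samples at $s$. Contraction and uniqueness of fixed points give
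$$\|V^{(u)}-V^{(u')}\|_\infty\le|u-u'|,\qquad V^{(\widehat V(s))}=\widehat V.$$
Put $c(u)=(u-r(s,a)-\xi)/\gamma$, and restrict $u$ to the closed interval on which $c(u)\in[0,H]$. There $W^{(u)}=c(u)-V^{(u)}$ is continuous, pointwise nondecreasing in $u$, and bounded by $H$ in absolute value.

Call $u$ *bad* if
$$R_{P^0_{s,a}}\big(W^{(u)}-g_j(W^{(u)})\big)\ge\xi.$$
The bad set is closed and is determined by the samples at other states. If it is nonempty, condition on those samples and apply Lemma B.2 to $W^{(u_0)}$, where $u_0$ is its least element. When the implication of that lemma and the Chernoff event both hold, we get $R_{\widehat P^0_{s,a}}(W^{(u_0)})>0$. By monotonicity,
$$R_{\widehat P^0_{s,a}}(W^{(u)})\le0\quad\Longrightarrow\quad u\text{ is not bad}.\tag{7}$$

For each $s$ and $j$, we also apply Lemma B.2 to row $(s,\pi^*(s))$ with the fixed function $W=\rho_{P^0_{s,\pi^*(s)}}(V^*)-V^*$.

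**Confidence levels.** Let $j_s$ be the least $j\le j_0$ for which all of these applications at $s$ succeed; there are at most $A+1$ of them. Set $j_s=j_0+1$ if there is no such $j$. Then $\Pr(j_s>j)\le8Ae^{-j}$, so $\mathbb Ee^{j_s/2}\le CA$.

A union bound gives $\max_sj_s\le j_0$ with probability at least $1-\eta/3$. Jensen's and Markov's inequalities give $S^{-1}\sum_sj_s\le C\log(A/\eta)$ with probability at least $1-\eta/3$. Neither step needs independence.

Work on these two events and the Chernoff event. Take $\lambda=\kappa_{j_0}$, $\lambda'_s=\kappa'_{j_s}$ and $\lambda_0=\lambda+\xi$. By Cauchy–Schwarz,
$$H\Sigma\le C\sqrt{(\Gamma_1^2L+\Gamma_2^2L')/N}.$$
We may assume $\Sigma\le1/2$, again because the error is at most $H$.

**Bellman comparisons.** Apply Lemma B.3 to $\pi^*$ in the empirical model, with $V=V^*$ and $c_s=\rho_{P^0_{s,\pi^*(s)}}(V^*)$. The empirical value of $\pi^*$ is at most $\widehat V$, so
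$$V^*\le\widehat V+CH(\Sigma+\xi).$$

Next apply it to $\widehat\pi$ in the true model, with $V=\widehat V$. Take $c_s=\max\{0,c(\widehat V(s))\}$, where $c(\cdot)$ is formed with $a=\widehat\pi(s)$. The first hypothesis holds by the definition of $c(\cdot)$. If $c_s=0$, then $W_s\le0$ and the second hypothesis is immediate. Otherwise (6) gives $c_s\le\rho_{\widehat P^0_{s,a}}(\widehat V)\le H$, and (7) supplies the second hypothesis. Thus
$$\widehat V\le V^{\widehat\pi}+CH(\Sigma+\xi).$$
Adding the two comparisons proves Theorem 3.1. ∎

## C Lower Bound Proof

### C.1 Perturbation and testing

Let $\mathrm{lm}(u,v)=\int_0^1u^wv^{1-w}\,dw$ be the logarithmic mean. It is homogeneous and increasing in both arguments. If $t=\log(u/v)>0$, then $\mathrm{lm}(u,v)=(u-v)/t\ge u/(1+t)$.

**Lemma C.1.** *Let $Q\in\mathcal U(P)$, and let two states, labeled $-$ and $+$, have positive $Q$-mass. Put*
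$$x=\min\{P_-,P_+\},\qquad h_\pm=Q_\pm/P_\pm,\qquad k=\sqrt x\,\mathrm{lm}(h_-,h_+).$$
*Suppose $\tau\le\sqrt x/5$ and $0<\beta\le\min\{\tau k,Q_+/2\}$. Form $Q'$ from $Q$ by moving mass $\beta$ from $+$ to $-$. Then moving some mass $\alpha\le x/2$ of $P$ in the same direction gives a distribution $P'$ with $Q'\in\mathcal U(P')$ and*
$$\max\{\mathrm{KL}(P\|P'),\mathrm{KL}(P'\|P)\}\le12\tau^2.$$

*Proof.* For $b\in[0,\beta]$, solve
$$\frac{d\alpha}{db}=\mathrm{lm}\Big(\frac{Q_-+b}{P_-+\alpha},\frac{Q_+-b}{P_+-\alpha}\Big)^{-1},\qquad\alpha(0)=0.$$
While $\alpha\le x/2$, both ratios are at least half their initial values. Hence $\alpha\le2\tau\sqrt x<x/2$, and the solution exists on the whole interval.

If the current ratios are $u,v$, the divergence between the two moved distributions has derivative $\log(u/v)-(u-v)\,d\alpha/db=0$. Thus $Q'\in\mathcal U(P')$. Finally, both $\chi^2$ divergences between $P$ and $P'$ are at most $3\alpha^2/x\le12\tau^2$. ∎

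Each construction below specifies a vector $V$, nominal rows $P_s$, and rows $Q_s\in\mathcal U(P_s)$ attaining $\rho_{P_s}(V)$. The rewards are $r(s)=V(s)-\gamma Q_sV$. Each state in a set $I$ of *active* states has two marked successors with $V_+-V_-=\Delta$.

At an active state, a hidden action $a_s$ has row $P_s$, and all other actions have the row $P'_s$ of Lemma C.1. The hidden actions are independent and uniform. At other states, every action has row $P_s$.

Playing the hidden actions has robust value $V$, so $V^*\ge V$. For a policy $\pi$, put $\nu_s=1-\pi(a_s|s)$ on $I$ and $\nu_s=0$ elsewhere. The adversary can realize the chain with rows $Q^\pi_s=(1-\nu_s)Q_s+\nu_sQ'_s$. Subtracting the Bellman equations gives
$$V^*-V^\pi\ge\gamma\beta\Delta\sum_{i\ge0}(\gamma Q^\pi)^i\nu.\tag{8}$$

**Lemma C.2.** *The output of any learner satisfies the following.*

*(i) If $N\tau^2\le c\log A$, then $|I|^{-1}\sum_s\nu_s\ge1/4$ with probability at least $1/6$.*

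*(ii) If $\eta\le1/8$ and $N\tau^2\le c\log(|I|A/\eta)$, then $\max_s\nu_s\ge1/4$ with probability greater than $\eta$.*

*Proof.* (i) Fix $s\in I$, and compare with the experiment in which every action at $s$ has row $P'_s$. In that experiment, an action drawn from $\widehat\pi(\cdot|s)$ equals $a_s$ with probability $1/A$. Data processing gives $\mathrm{kl}(1-\mathbb E\nu_s\|1/A)\le12N\tau^2$. Since $\mathrm{kl}(5/8\|1/A)$ is at least a constant multiple of $\log A$, we get $\mathbb E\nu_s\ge3/8$. The claim follows because $\nu_s\le1$.

(ii) If $|I|/\eta\le A^{10}$, use (i). Otherwise, reveal for each $s$ an unordered pair consisting of $a_s$ and a uniformly chosen other action. This leaves $|I|$ independent binary tests. By the Bretagnolle–Huber inequality [14], each has Bayes error at least
$$\tfrac14e^{-24N\tau^2}\ge\tfrac14\sqrt{\eta/|I|}\ge8\eta/|I|.$$
The posterior factorizes, so all tests are solved with probability at most $e^{-8\eta}<1-\eta$. A policy with $\max_s\nu_s<1/4$ solves them all. ∎

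These probabilities average over the hidden actions, so each bound also holds for some fixed instance. We treat the two terms of $\Psi$ separately.

### C.2 Hard MDP design for $\Gamma_1$

Assume $p_\delta\ge5p$. Take one absorbing state of value $H$ and $S-1$ active states of value $H/2$. For each active state, $-$ is the state itself and $+$ is the absorbing state. Let
$$z=\frac1{2(H+\delta)},\qquad Q=(1-z,z),\qquad P\propto(1-z,ze^t),$$
where $t>0$ solves $\log(1-z+ze^t)-tz=\delta$. By Lemma 2.1, $Q$ is a worst-case row. The active reward $\frac12-\frac12\gamma zH$ lies in $[0,1]$.

Since $\delta\ge\log z+t(1-z)$,
$$tz\le\frac z{1-z}\Big(\delta+\log\frac1z\Big)\le\frac43\Big(\frac12+\frac1e\Big).\tag{9}$$
Hence $P_-=(1-z)e^{-\delta-tz}\ge e^{-\delta}/5\ge p$, and $P_+\ge1-e^{-\delta}\ge5p$. Both $P$ and $P'$ therefore have floor $p$.

The equation for $t$ also gives
$$d=(1-z)\omega(-tz)+z\omega(t(1-z))\ge z(e^{t/4}-1)^2.$$
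Since $1+\sqrt{d/z}\le(1+\sqrt{dH})^3$, we obtain $t\le12\Lambda$. Next,
$$x(h_--h_+)^2\ge P_-P_+(h_--h_+)^2=\chi^2(Q\|P)\ge e^\delta-1.$$
As $\log(h_-/h_+)=t$, it follows that $k\ge\sqrt d/(12\Lambda)$.

Take $\tau=c\sqrt{L/N}\le\sqrt p/5$ and $\beta=\min\{\tau k,z/2\}$. We have $\tau\sqrt d/\Lambda\le1/\Lambda\le2/\delta$ and $z\ge\frac14\min\{1/H,1/\delta\}$. Therefore
$$\beta\ge c\min\{\tau\sqrt d/\Lambda,\ 1/H\}.$$
The self-loop of $Q^\pi$ has probability at least $1-z$, so (8) gives loss at least $c\beta H^2\max_s\nu_s$. By Lemma C.2(ii), the loss is at least $c\min\{\Gamma_1\sqrt{L/N},H\}$ with probability greater than $\eta$.

### C.3 Hard MDP design for $\Gamma_2$

**The ladder.** Suppose that
$$0<q\le\tfrac12,\qquad0<K_0\le\min\{S/5,\sqrt{qH},qH\}.\tag{10}$$
Put $n=\max\{1,\lfloor K_0\rfloor\}$ and $\Delta=K_0/(8q)$. On the states $0,\dots,2n+1$, set
$$V(2i)=H/4+i\Delta,\qquad V(2i+1)=V(2i)+q\Delta.$$
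Define a chain $\bar Q$ as follows, for $1\le i\le n$.

- State $2i$ is active. It moves to $2i-1$ with probability $q$ and to $2i+1$ otherwise. These are its marked successors.
- State $2i-1$ moves to $2i$ with probability $q$ and to $2i-2$ otherwise.
- Deterministic paths of $n$ steps lead from $0$ to $1$ and from $2n+1$ to $2n$. Their interior states are new, and $V$ is interpolated linearly along them.

The ladder uses $4n<S$ states. All remaining states are absorbing with value $H$; call one of them $\top$. At the states $1,\dots,2n$ we take
$$Q_s=(1-z_s)\bar Q_s+z_s\mathbf 1_\top,\qquad0\le z_s\le1/(4H),$$
and on the paths we take $Q_s=\bar Q_s$.

By (10), ladder values lie in $[H/4,H/2]$, and the increments along the paths are $q\Delta/n\le1/4$. At the states $1,\dots,2n$ we have $\bar Q_sV=V(s)$. Hence $|Q_sV-V(s)|\le1/4$ throughout, and the rewards lie in $[0,1]$.

**The loss.** Take $\tau=c\sqrt{\log A/N}\le\sqrt p/5$ and $\beta=\min\{\tau k,q/(4n)\}$. Here $k$ is the smallest coefficient from Lemma C.1 over the active rows.

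Let $\bar Q^\pi$ be $Q^\pi$ with each row conditioned on avoiding $\top$. Its downward probability $q_i$ at state $2i$ lies in $[q,\,q(1+\frac1{2n})]$. Let $\mu$ be its stationary distribution on the ladder. Let $F_0$ be the stationary flow from $1$ to $0$, and $F_i$ the flow from $2i$ to $2i+1$. Balancing flows across cuts gives
$$\frac{F_i}{F_{i-1}}=\frac{q(1-q_i)}{q_i(1-q)}\in\Big[\frac{2n-1}{2n+1},\,1\Big].$$
Thus $F_0/3\le F_i\le F_0$. Every ladder state has mass between $F_0/3$ and $4F_0$, so $\mu(s)\ge1/(48n)$.

On the ladder, $Q^\pi\ge\gamma\bar Q^\pi$ entrywise. Averaging (8) against $\mu$ therefore gives loss at least $\gamma\beta\Delta\,\mu\nu/(1-\gamma^2)$. By Lemma C.2(i), with probability at least $1/6$,
$$\|V^*-V^{\widehat\pi}\|_\infty\ge cH\min\{\tau K_0k/q,\ K_0,\ 1\}.\tag{11}$$

It remains to choose the nominal rows. Cases 1 and 2 use $z_s=0$. For $q'\in\{q,1-q\}$, a row with worst-case downward probability $q'$ receives the nominal downward probability $x(q')\le q'$ solving $\mathrm{kl}(q'\|x(q'))=\delta$. The map $x(\cdot)$ is increasing. Hence all rows, including the perturbed ones, have floor $p$ whenever $x(q)\ge p$.

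**Case 1: $\delta\le p/2$.** Choose $q$ with $x(q)=x:=\max\{p,1/(8H)\}$. Since $\mathrm{kl}(3x\|x)\ge x$, we have $q\le3x\le1/2$. The choice $K_0=\frac18\min\{S,\sqrt{xH}\}$ satisfies (10) and is at least a positive constant.

Since $h_\pm\ge1/2$, we have $k/q\ge1/(6\sqrt x)$. Moreover, $\min\{S/\sqrt x,\sqrt H\}=\Gamma_2/H$. Thus (11) is at least $c\min\{\tau\Gamma_2,H\}$.

**Reduction for $p_\delta\ge5p$.** If $\zeta\le7$, then $\Gamma_2\le CHK/\sqrt{p_\delta}\le C\Gamma_1$, and C.2 suffices. For $\delta\le1$, the last inequality follows from $K\le\sqrt{\delta H}$ and $\Gamma_1\ge H^{3/2}$. For $\delta>1$, it follows from $K\le\min\{\sqrt H,7H/\delta\}\le CH/\Lambda$.

Assume now that $\zeta>7$. We will arrange
$$K_0\ge cK,\qquad k/q\ge c/(\zeta\sqrt p).\tag{12}$$
Since $\tau\Gamma_2\le HK$, (11) then gives loss at least $c\min\{\tau\Gamma_2,H\}$.

**Case 2: $\delta\le\mathrm{kl}(1/2\|p)$.** Choose $q\le1/2$ with $x(q)=p$. The bound $\delta\le\frac12\log(1/p)$ implies $\delta\le\zeta+1\le2\zeta$. We also have
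$$q\log(q/p)-q\le\delta\le q\log(q/p).$$
The left inequality gives $q\le\max\{e^2p,\delta\}$. Since $\delta\le e^{2\delta}p_\delta$, we get $\log(q/p)\le5\zeta$. The right inequality then gives $q\ge y/5$, so $K_0=K/5$ satisfies (10). Finally, $h_-=q/p$ and $h_+\ge1/2$ give
$$k\ge\frac{q}{\sqrt p\,(1+\log(2q/p))}.$$
This proves (12).

**Case 3: $\delta>\mathrm{kl}(1/2\|p)$.** Now $e^{-2\delta}<4p$. Take
$$q=\tfrac12,\qquad K_0=K/8,\qquad b=\log\frac{e^{-\delta}}{24p}.$$
Then (10) holds, $\zeta/2\le b\le\zeta$, and $b<\delta$. For $s\in\{1,\dots,2n\}$, put
$$\ell=2b(H-V(s))/\Delta\ge16\zeta H/K\ge16\max\{\sqrt H,\delta\}.$$
On the successors $(s-1,s+1,\top)$, define
$$P_s\propto\Big(\frac{1-z}2e^{-b},\ \frac{1-z}2e^b,\ ze^\ell\Big).$$
With $z_s=z$, we have $Q_s\propto P_se^{-2bV/\Delta}$ and
$$\mathrm{KL}(Q_s\|P_s)=\log\big((1-z)\cosh b+ze^\ell\big)-z\ell.$$
At $z=0$ this is less than $\delta$. At $z=1/(4H+\ell)$ it is at least $\ell-\log(\ell^2+\ell)-1\ge\ell/2>\delta$. Choose $z_s$ in between so that it equals $\delta$. By Lemma 2.1, $Q_s$ is then a worst-case row.

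The two neighbors have nominal masses $P_\pm=\frac12(1-z_s)e^{\pm b-z_s\ell-\delta}$. Consequently,
$$2p\le P_-\le12p,\qquad P_-\le P_+\le\tfrac12,\qquad P_s(\top)\ge\tfrac14.$$
Both $P_s$ and $P'_s$ have floor $p$. Moreover, $k\ge Q_-/(\sqrt{P_-}(1+2b))$, which gives (12).

Taking the larger of the bounds from C.2 and C.3 proves Theorem 3.2. ∎

## D Proof of Theorem 3.4

Put $N_0=2dH^4\log A/(\epsilon^2\log^2H)$, and fix $\iota\in(0,1/4)$. In this section, constants may depend on $S,p,\delta$ and $\iota$.

### D.1 Upper bound

Take $N=\lceil(1+4\iota)^4N_0\rceil$ and $\tau_0=\sqrt{2\log A/N}=o(\log H/H)$.

For each row $P$, the centered functions of unit norm have a $\chi$-net of size at most $(3/\chi)^S$. Apply Bernstein's inequality on this net with exponent $(1+\chi)\log A$, and let $\chi\to0$ slowly. With probability tending to one, all rows and all functions $f$ satisfy
$$|(\widehat P-P)f|\le(1+o(1))\,\tau_0\sqrt{\mathrm{Var}_Pf}.$$
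On the $S$ rows of $\pi^*$, the exponent $\sqrt{\log A}$ suffices, so the coefficient there is $o(\tau_0)$. Taking indicators shows that $\widehat P=(1+o(1))P$ entrywise. The variance may therefore be computed under either distribution.

**One-step bound.** Let $(P_1,P_2)$ be an ordering of $(P,\widehat P)$, and let $0<\tau\le2\tau_0$ satisfy $|(P_1-P_2)f|\le\tau\sqrt{\mathrm{Var}_{P_1}f}$ for all $f$. Set
$$\kappa=(1+2\iota)\tau\sqrt d\,H/\log H=o(1),\qquad g(x)=\kappa(1+\iota x^2/H).$$
We claim that eventually every $W$ with $|W|\le H$ and $R_{P_1}(W)=0$ satisfies $R_{P_2}(W-g(W))\le0$.

We may assume $\max W>0$. Let $t>0$ minimize $P_1e^{tW}$; the minimum equals $e^{-\delta}$. Put
$$Z=tW,\qquad\ell=tH,\qquad Q=e^{\delta+Z}P_1,\qquad v=Q\min\{1,Z^2\}.$$
Then $Q$ is a distribution with $QZ=0$, and the floor gives $Z\le C$. Hence
$$\mathrm{Var}_{P_1}(e^{\delta+Z})=d+e^\delta Q(e^Z-1)\le d+C\sqrt v.$$
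Writing $G=Q[1-e^{-tg(W)}]$, we obtain
$$e^\delta P_2e^{t(W-g(W))}\le1+\tau\sqrt{d+C\sqrt v}-(1-o(1))G.\tag{13}$$
Recall that $tg(W)=\kappa(\ell/H+\iota Z^2/\ell)$. Three cases cover all possibilities.

- If $\ell\ge\log^2H$, then $G\ge c\tau\log H$.
- If $\ell<\log^2H$ and $v\ge dH^{\iota-1}$, then $G\ge c\kappa v/\log^2H\ge c\tau H^\iota/\log^3H$.
- If $v<dH^{\iota-1}$, then $d=Q\omega(-Z)\le e^\ell v$ forces $\ell\ge(1-\iota)\log H$. Here $v=o(1)$ and $G\ge(1-o(1))(1+2\iota)(1-\iota)\tau\sqrt d$.

In each case (13) is eventually at most $1$. Lemma 2.1 proves the claim.

**Propagation.** Apply Lemma B.3 twice as in B.4, now with $c_s=\rho_{P_1}(V)$, $\lambda_0=\kappa$, $\lambda=\iota\kappa$ and $\lambda'_s=0$. The claim is uniform in $W$, so no auxiliary MDP is needed. The comparison along $\pi^*$ costs $o(\epsilon)$. The comparison along $\widehat\pi$ costs at most
$$(1+o(1))(1+4\iota)(1+2\iota)\,\epsilon\sqrt{N_0/N}+o(\epsilon).$$
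The sum is eventually less than $\epsilon$.

### D.2 Lower bound

Use the rows of C.2 with a single active state, now of reward zero. All other states are absorbing with value $H$. Take
$$z=H^{-1}\max\{\sqrt{\epsilon/H},\,1/\log H\},\qquad\beta=(1+\iota)\epsilon/H^2=o(z).$$
The value gap is $\Delta=1/(1-\gamma+\gamma z)\sim H$. By (8), the loss is at least $(1+\iota-o(1))\,\epsilon\,\nu_s$.

The first inequality in (9) gives $tz\to0$. Consequently,
$$P_-\to e^{-\delta},\qquad h_-\to e^\delta,\qquad h_+\to0,\qquad t\sim\log H.$$
Along the path in Lemma C.1, both ratios change by factors $1+o(1)$. Hence $\alpha\sim\beta e^{-\delta}\log H\to0$. Both rows eventually have floor $p$, and
$$\mathrm{KL}(P\|P')\sim\frac{\alpha^2}{2p_\delta}\sim\frac{\beta^2\log^2H}{2d}.$$

Let $N=\lfloor(1+\iota)^{-4}N_0\rfloor$, and let $Y$ be the log-likelihood ratio of $P$ against $P'$ on the samples of the hidden action. Its mean is $((1+\iota)^{-2}+o(1))\log A$, and its variance is $O(N\alpha^2)=O(\log A)$. By Chebyshev's inequality, $Y\le(1+\iota)^{-1}\log A$ with probability tending to one. Changing measure to the experiment in which all actions have row $P'$ gives
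$$\mathbb E\,\widehat\pi(a_s|s)\le o(1)+A^{1/(1+\iota)}A^{-1}\to0.$$
Thus $\nu_s\to1$ in probability, and every learner has loss greater than $\epsilon$ with probability tending to one.

Letting $\iota\to0$ in D.1 and D.2 completes the proof. ∎
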